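# Spike and slab variational Bayes stays consistent after the posterior fails: three thresholds in high dimensional logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for variational Bayes (VB) are normally inherited from the posterior. We show that in sparse logistic regression, each approximation leading from the spike and slab posterior to the standard VB objective strictly enlarges the range of dimensions in which the method is consistent. For a Gaussian design, Laplace slabs and a fixed prior inclusion probability, the posterior breaks down at $p\asymp n$, its mean-field approximation at $p\asymp n\sqrt{\log n/\log\log n}$, and the mean-field approximation based on the Jaakkola–Jordan bound at $p\asymp n^{5/4}/(\log n)^{1/4}$. All three thresholds are sharp up to constant factors. Below them we obtain contraction rates, while above them the norm of a typical draw diverges polynomially. With inclusion probability $1/2$, the posterior already fails at $p=2n$, where both approximations are consistent.

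## 1 Introduction

Consider binary labels $Y_1,\dots,Y_n$ attached to feature vectors $x_1,\dots,x_n\in\mathbb R^p$ through the logistic model
$$
\mathbb P(Y_i=1\mid x_i)=\Psi(x_i^T\theta),\qquad \Psi(t)=e^t/(1+e^t),\tag{1}
$$
where $p\ge n$ and the true parameter is sparse. Ray, Szabó and Clara [18] equip this model with a spike and slab prior, and three distributions appear in their work. The first is the posterior. The second is its Kullback–Leibler (KL) projection $Q^*$ onto a mean-field family. The third, which we call $\tilde Q$, minimizes the objective of their algorithm, in which the likelihood is replaced by the tangent bound of Jaakkola and Jordan [9].

The theorems of [18] concern $Q^*$ under a prior that penalizes each additional variable by a power of $p$. The simulations instead target $\tilde Q$, with update equations corresponding to a prior that includes about half of all variables (see Section 4). Their main experiment nevertheless returns sparse and accurate fits. Since this prior supplies no sparsity, one suspects that the approximations do. We therefore ask: *how dense can the prior be before each of the three distributions becomes inconsistent, and is the answer the same for all three?*

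The three answers are different. For a fixed inclusion probability they are as follows.

| Distribution | Order of $p$ at which consistency is lost |
|---|---|
| Posterior | $n$ |
| KL projection $Q^*$ | $n\sqrt{\log n/\log\log n}$ |
| Tangent approximation $\tilde Q$ | $n^{5/4}/(\log n)^{1/4}$ |

The crudest approximation thus survives longest, by a polynomial factor. Evaluating the variational objective exactly, or sampling from the exact posterior, can turn a consistent procedure into an inconsistent one.

**Related work.** Contraction rates for VB are usually obtained from conditions that make the posterior contract [17, 18, 24], a route that is closed in the regimes of interest here. Recent refinements for sparse generalized linear models [12, 14] and for richer variational families [13] also rely on sparsity-inducing priors.

The tangent bound was combined with spike and slab priors in [2] and interpreted as a mean-field method in [3]. Ghosh, Bhattacharya and Pati [7] prove risk bounds for it of order $p/n$, up to logarithms, under a Gaussian prior. These do not give consistency when $p\ge n$.

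It is known that variational approximations can regularize. Pruning has been studied in matrix factorization [15], linear regression [16] and neural networks [21], and observed in sparse probit regression [6]. Mean-field overshrinkage in probit models is proved in [5]. Closest in spirit is an example of Zhang and Gao [24], where restricting the variational class gives a faster rate than that of the posterior. Our family is the usual one and contains dense distributions of every scale. We are not aware of an earlier result locating these thresholds or separating $Q^*$ from $\tilde Q$ in terms of consistency.

Our proofs borrow the trade-off between margin and parameter noise from PAC-Bayes theory [11], the use of fractional moments from Bayesian nonparametrics [23], and the multi-stage majority construction of Kim and Roche [10].

**Organization.** Section 2 defines the three distributions and Section 3 states the thresholds. Section 4 applies them to the algorithm of [18], and Section 5 discusses their scope. The theorems are proved in Section 6 from five lemmas, which are established in Section 7.

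## 2 Problem setup

**Notation.** Put $z_i=(2Y_i-1)x_i$, and let $X$ and $Z$ be the matrices with rows $x_i^T$ and $z_i^T$. The negative log-likelihood is
$$
R(\theta)=\sum_{i=1}^n\ell(z_i^T\theta),\qquad \ell(u)=\log(1+e^{-u})\ge u_-:=\max(-u,0).
$$
We write $S_\theta$ for the support of $\theta$, $\mathbb R^S$ for the vectors vanishing outside $S$, and $Z_S$ for the columns of $Z$ indexed by $S$. For the true parameter $\theta_0$, set $S_0=S_{\theta_0}$, $s_0=|S_0|$ and $R_0=R(\theta_0)$. The variable $\xi$ is standard normal, with density $\phi$ and distribution function $\Phi$. "With high probability" (w.h.p.) means with probability tending to one under the joint law of features and labels as $n\to\infty$.

### 2.1 The prior and the two variational approximations

The prior $\Pi$ has independent coordinates $\theta_j\sim(1-w)\delta_0+w\,\mathrm{Lap}(\lambda)$, where $\mathrm{Lap}(\lambda)$ has density $(\lambda/2)e^{-\lambda|t|}$. Set
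$$
\rho=\frac{w}{1-w},\qquad N=\rho p,\qquad \nu=\big(\delta_0+\rho\,\mathrm{Lap}(\lambda)\big)^{\otimes p}=(1+\rho)^p\,\Pi .
$$
For $w\le 1/2$, the number $N$ is within a factor two of the prior expected model size. The posterior $\Pi(\cdot|Y)$ is proportional to $e^{-R}d\nu$.

As in [18], the variational family is
$$
\mathcal Q=\Big\{\bigotimes_{j=1}^p\big[\gamma_j\mathcal N(\mu_j,\sigma_j^2)+(1-\gamma_j)\delta_0\big]:\ \gamma_j\in[0,1],\ \mu_j\in\mathbb R,\ \sigma_j>0\Big\}.
$$
Let $K(Q)=\int\log(dQ/d\nu)\,dQ$ and $R^*(Q)=E_QR(\theta)$. Then $\mathrm{KL}(Q\|\Pi(\cdot|Y))$ differs from $F^*(Q)=K(Q)+R^*(Q)$ by a term not depending on $Q$.

For the tangent bound, write $\ell(u)=h(u^2)-u/2$, where $h(s)=\log(2\cosh(\sqrt s/2))$ is concave and $0<h'\le1/8$. The bound replaces $h$ in the $i$th summand by its tangent at a free point $\eta_i^2$, whose optimal value is $E_Q(z_i^T\theta)^2$. If $m_i$ and $v_i$ are the mean and variance of $z_i^T\theta$ under $Q$, the resulting objective is $\tilde F(Q)=K(Q)+\tilde R(Q)$, where $\tilde R(Q)=\sum_iJ(m_i,v_i)$ and
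$$
J(m,v)=h(m^2+v)-\frac m2=\frac{\sqrt{m^2+v}-m}{2}+\ell\big(\sqrt{m^2+v}\big).\tag{2}
$$
We let $Q^*$ and $\tilde Q$ minimize $F^*$ and $\tilde F$ over $\mathcal Q$. Except in Proposition 1, any element whose objective is within $1$ of the infimum will do.

### 2.2 Design matrix and sparsity assumptions

**Assumption 1.** The $x_i$ are i.i.d. $\mathcal N(0,I_p)$ and the labels follow (1) with parameter $\theta_0$. The numbers $r,\lambda>0$ and $A\ge1$ are fixed, and
$$
\|\theta_0\|_2=r,\qquad s_0\log n=o(n),\qquad n\le p\le n^A,\qquad 1/p\le\rho\le1 .
$$

This assumption is in force throughout. Positive constants $c,C$ depend only on $(r,\lambda,A)$ and may change between lines, and $n$ is always taken sufficiently large. We write $L=\log(ep/n)$, so that $1\le L\le A\log n$.

## 3 Main results

To each of the three distributions $\hat P$ we attach a variance scale $V_n$ and a threshold $N_n=(n^3/V_n)^{1/2}$.

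| $\hat P$ | $V_n$ | $N_n$ |
|---|---|---|
| Posterior | $n$ | $n$ |
| $Q^*$ | $nL/\log n$ | $n\sqrt{(\log n)/L}$ |
| $\tilde Q$ | $\sqrt{nL}$ | $n^{5/4}L^{-1/4}$ |

Below its threshold, each distribution recovers the truth and selects models of size $o(n)$.

**Theorem 1.** *There is a constant $c_0>0$ such that the following holds for each row of the table. If $N\le c_0N_n$, then for every $\delta\in(0,1/4)$ there is a constant $C_\delta$ such that w.h.p.*
$$
E_{\hat P}\min\big(\|\theta-\theta_0\|_2^2,1\big)\le C_\delta\varepsilon_n^2,\qquad E_{\hat P}|S_\theta|\le C_\delta n\varepsilon_n^2,
$$
*where*
$$
\varepsilon_n^2=\frac{s_0\log n}{n}+\frac{N}{n^{3/2-\delta}}\to0 .
$$

**Remark.** By Markov's inequality, $\hat P$ contracts in $\ell_2$ at rate $\varepsilon_n$. Since $\Psi$ is bounded and Lipschitz, the predictive mean $E_{\hat P}\Psi(x^T\theta)$ converges at the same rate in $L^2(\mathcal N(0,I_p))$. When $s_0\ge Nn^{-1/2+\delta}$, this is the usual sparse rate $\sqrt{s_0\log p/n}$.

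Each threshold is sharp up to a constant factor.

**Theorem 2.** *There are constants $C_0,c>0$ such that the following holds for each row of the table. If $N\ge C_0N_n$, then $\hat P(\|\theta\|_2^2\ge cV_n)\to1$ in probability. In particular, $\hat P$ is inconsistent.*

For fixed $w$ we have $N\asymp p$, and solving $p\asymp N_n$ gives the table in the introduction. For example, if $p=n^a$ with $1<a<5/4$, then $\tilde Q$ is consistent, while the posterior and its KL projection both escape to infinity.

The following heuristic explains the exponents. The competitor to the sparse solution is a distribution that interpolates the labels. At a prior cost of order $n$, it can separate the data with margin $m\asymp\sqrt{nL}$. By spreading a total variance $V$ over the unused coordinates, it then gains entropy of order $N^{2/3}V^{1/3}$, so it wins when $N^2V\gtrsim n^3$.

The three methods differ in how large $V$ can be. The posterior can correlate its coordinates so as to stay within the separating cone. A mean-field distribution must keep its Gaussian tails from crossing the margin, which requires $V\lesssim m^2/\log n$. The tangent bound (2) charges about $V/(4m)$ per observation even if no label is misclassified, which requires $V\lesssim m$.

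For the posterior, we can also give an explicit point of failure.

**Theorem 3.** *If $p\ge2n$ and $\rho\ge\sqrt{2/\pi}$, then $\Pi(\|\theta\|_2^2\ge cn\mid Y)\to1$ in probability.*

Finally, the second term of $\varepsilon_n^2$ is necessary for VB, apart from the factor $n^\delta$.

**Proposition 1.** *Let $\hat Q$ be an exact minimizer of $F^*$ or $\tilde F$ over $\mathcal Q$. If $N/\sqrt n\to\infty$, then in probability*
$$
\hat Q\big(|S_\theta|\ge cNn^{-1/2},\ \|\theta-\theta_0\|_2^2\ge cNn^{-3/2}\big)\to1 .
$$

## 4 Consequences for the variational algorithm

On $\mathcal Q$, the functional $K$ is a sum over coordinates of
$$
K_1(\gamma,\mu,\sigma)=\gamma\log\gamma+(1-\gamma)\log(1-\gamma)+\gamma\Big[\lambda E|\mu+\sigma\xi|-\log\big(\lambda\rho\sigma\sqrt{\pi e/2}\big)\Big].\tag{3}
$$
Fix all factors except the $j$th, and in the tangent case also fix $\eta$. Up to a constant, the likelihood term is then $E\psi_j(\theta_j)$ for a function with $\psi_j(0)=0$ and $0\le\psi_j''\le\|X_{\cdot j}\|_2^2/4$. The optimal $\gamma_j$ solves
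$$
\log\frac{1-\gamma_j}{\gamma_j}=a_j(\mu_j,\sigma_j),\qquad a_j(\mu,\sigma)=E\big[\lambda|\mu+\sigma\xi|+\psi_j(\mu+\sigma\xi)\big]-\log\big(\lambda\rho\sigma\sqrt{\pi e/2}\big).\tag{4}
$$

The algorithm of [18] is introduced for a hyperprior $w\sim\mathrm{Beta}(a_0,b_0)$, but its derivation replaces $w$ by its prior mean. Its printed update for $\gamma_j$ is exactly (4) for $\tilde F$, with $\rho=\sqrt{2/\pi}\,a_0/b_0$. Restoring a normalizing constant omitted there gives $\rho=a_0/b_0$. The simulations of that algorithm use $a_0=b_0=1$, a Gaussian design and $p=2n$. Theorems 1 and 3 cover this regime under either convention.

**Corollary 1.** *Let $p=2n$ and $\rho\in\{\sqrt{2/\pi},1\}$. For all $r,\lambda>0$, the posterior is inconsistent, whereas $Q^*$ and $\tilde Q$ contract at rate $(s_0\log n/n+n^{-1/2+\delta})^{1/2}$ for every $\delta\in(0,1/4)$.*

The posterior here is that of the product prior on which the updates are based. We make no claim about the posterior of the hierarchical Beta prior.

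## 5 Discussion

In the asymptotic regime corresponding to the experiments of [18], VB is consistent although it is asymptotically singular to the posterior it approximates. Factorization extends the admissible dimension by a logarithmic factor, and the tangent bound extends it by a polynomial factor. Hyperparameters that work well for VB therefore need not be safe for a more accurate method.

Our results are asymptotic and concern global minimizers under an isotropic Gaussian design. They do not exclude that coordinate ascent finds a consistent local minimizer above the threshold, or that the direction of $\theta$ remains informative there. The condition $r>0$ is used in Lemma 2, where a logistic link must be distinguished from a probit link.

## 6 Proofs

We write $(\hat F,\hat R,\hat Q)$ for either $(F^*,R^*,Q^*)$ or $(\tilde F,\tilde R,\tilde Q)$. Both versions of $\hat R$ are nonnegative and concave in $Q$. By Jensen's inequality and $h'\le1/8$,
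$$
R(E_Q\theta)\le R^*(Q)\le\tilde R(Q)\le R(E_Q\theta)+\tfrac18\textstyle\sum_iv_i.\tag{5}
$$
Jensen's inequality also gives
$$
E_Qf-K(Q)\le\log\int_\Theta e^f\,d\nu\qquad\text{whenever }Q(\Theta)=1.\tag{6}
$$
In (3) we have $-\gamma\le(1-\gamma)\log(1-\gamma)\le0$ and $\sigma\sqrt{2/\pi}\le E|\mu+\sigma\xi|\le|\mu|+\sigma$. Hence, for a constant $C_\lambda\ge1$,
$$
K_1\ge\gamma\log\frac{\gamma}{C_\lambda\rho\min(\sigma,1)},\qquad\text{and}\qquad K_1\le\gamma\log\frac{C_\lambda\gamma}{\rho\sigma}+\lambda\gamma|\mu|\ \text{ if }\sigma\le1.\tag{7}
$$

The first lemma collects properties of the design.

**Lemma 1.** *There is a constant $c_2\in(0,1)$ such that, with $k_n=c_2n/L$ and $\|\mu\|_*=\max(\|\mu\|_2,\|\mu\|_1/\sqrt{k_n})$, the following event $\mathcal A_n$ holds w.h.p.*

1. *$\max_j\|X_{\cdot j}\|_2^2\le2n$, $\max_i\|x_i\|_2^2\le2p$, $\max_{i,j}|x_{ij}|\le\log n$ and $R_0\le0.7n$.*
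2. *For every $a\in[0,\infty)^p$, at least $3n/4$ indices $i$ satisfy $\sum_ja_jx_{ij}^2\ge\sum_ja_j/128$.*
3. *For every $\mu\in\mathbb R^p$, at least $3n/4$ indices $i$ satisfy $|z_i^T\mu|\le8\|\mu\|_*$, and $\|\mu\|_*\le CR(\mu)/n+\|\mu\|_1/\sqrt{k_n}$.*

The next two lemmas control the likelihood outside and inside a fixed ball. An empty supremum is taken to be zero.

**Lemma 2.** *There are constants $B\ge\max(r,1)$, $c_1\in(0,1/100]$ and $C_1\ge2$ such that, with*
$$
W_S=\sup_{\theta\in\mathbb R^S,\ \|\theta\|_2\ge B}e^{-R(\theta)}+e^{|S|-n},\qquad \pi_S=C_1^{-|S|}\binom p{|S|}^{-1},
$$
*we have w.h.p. $\sum_S\pi_SW_S\le e^{-R_0-5c_1n}$.*

**Lemma 3.** *For each $\delta\in(0,1/4)$ there is $\kappa\in(0,c_1]$ such that w.h.p.*
$$
\int_{\|\theta\|_2\le B}\exp\big(R_0-R(\theta)+\kappa n\|\theta-\theta_0\|_2^2+|S_\theta|\big)\,d\nu(\theta)\le e^{C_\delta n\varepsilon_n^2}.
$$

By a *component on $S$* we mean a Gaussian law $G$ on $\mathbb R^S$ with nonsingular diagonal covariance, or $\delta_0$ if $S=\emptyset$. We denote its mean by $\mu$ and the trace of its covariance by $V$, and set $\Lambda=\hat R(G)/n$. The two variational objectives part ways in the following lemma.

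**Lemma 4.** *On $\mathcal A_n$, for either objective and its associated $V_n$, every component satisfies*

1. *$V\le C(1+\Lambda+\|\mu\|_1/n)^2\,V_n$;*
2. *if $\|\mu\|_2>B$ or $V>n^{1/4}$, then $e^{-n\min(\Lambda,1)}\le W_S$.*

For Theorem 2 we need a separating vector with both small support and small $\ell_1$-norm. The $\ell_1$ bound alone goes back to Gluskin [8].

**Lemma 5.** *There is an absolute constant $L_0$ such that, if $L\ge L_0$, then w.h.p. some $\mu\in\mathbb R^p$ satisfies*
$$
\min_iz_i^T\mu\ge1,\qquad|S_\mu|\le34n/L,\qquad\|\mu\|_1\le C\sqrt{n/L},\qquad\max_i\sum_{j\in S_\mu}x_{ij}^2\le Cn .
$$

We also record a volume computation. Put $\Omega_k(T)=(\lambda\rho\sqrt{\pi eT/(2k)})^k$ and $\Omega_0=1$. The volume of a Euclidean ball, and (3) with the arithmetic-geometric mean inequality, give respectively
$$
\nu(S_\theta=S,\ \|\theta\|_2^2\le T)\le\Omega_{|S|}(T),\qquad e^{-K(G)}\le e^{-\lambda\|\mu\|_1}\Omega_{|S|}(V).\tag{8}
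$$
Since $\binom pk\le(ep/k)^k$ and $(b/k)^{3k/2}\le e^b$ for all $b,k>0$,
$$
e^{|S|}\Omega_{|S|}(T)\le\pi_S\exp(CN^{2/3}T^{1/3}).\tag{9}
$$
As $\sum_S\pi_S\le2$, it follows that
$$
\nu(\|\theta\|_2^2\le T)\le2\exp(CN^{2/3}T^{1/3}).\tag{10}
$$

### Proof of Theorem 1

Work on the events of Lemmas 1–3 and take $c_0\le1$, so that $N\le n^{5/4}$. Let $Q_0\in\mathcal Q$ be the component on $S_0$ with mean $\theta_0$ and variances $1/n$. By (5), (7) and $\rho\ge n^{-A}$,
$$
F^*(Q_0)\le\tilde F(Q_0)\le R_0+Cs_0\log n.\tag{11}
$$
Define
$$
D(\theta)=\kappa n\min(\|\theta-\theta_0\|_2^2,1)+|S_\theta|,\qquad f=R_0-R+D,\qquad I(T)=\int_{\|\theta\|_2^2\le T}e^f\,d\nu .
$$
It suffices to show that $E_{\hat P}D\le C_\delta n\varepsilon_n^2$. Splitting the integral at radius $B$ and using Lemma 3,
$$
I(T)\le e^{C_\delta n\varepsilon_n^2}+e^{R_0+c_1n}\sum_SW_S\,e^{|S|}\,\nu(S_\theta=S,\ \|\theta\|_2^2\le T).\tag{12}
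$$

**The posterior.** We have $e^{|S|}\nu(S_\theta=S)=(e\rho)^{|S|}\le\pi_Se^{CN}$. For $T=\infty$, Lemma 2 thus bounds the last term of (12) by $e^{CN-4c_1n}$. This is at most one if $N\le c_0n$ and $c_0$ is small. By (6), $\int e^{-R}d\nu\ge e^{-F^*(Q_0)}$. Therefore
$$
E_{\Pi(\cdot|Y)}D\le\log E_{\Pi(\cdot|Y)}e^D\le\log I(\infty)+F^*(Q_0)-R_0\le C_\delta n\varepsilon_n^2 .
$$

**Reduction to components.** For VB we use only a truncated integral. By (8), (9), (12) and $N\le n^{5/4}$,
$$
I(n^{1/3})\le e^{C_\delta n\varepsilon_n^2}+\exp(Cn^{17/18}-4c_1n)\le e^{C_\delta n\varepsilon_n^2}+1.\tag{13}
$$
Any $Q\in\mathcal Q$ is a mixture $\sum_Sq_SG_S$ of mutually singular components, so $K(Q)=\sum_Sq_S(\log q_S+K(G_S))$. Set $\Delta_S=R_0-\hat F(G_S)+E_{G_S}D$. Concavity of $\hat R$ gives
$$
R_0-\hat F(Q)+E_QD\le\sum_Sq_S(\Delta_S-\log q_S)\le\log\sum_Se^{\Delta_S}.\tag{14}
$$
We divide the last sum into two parts.

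**Components with $\|\mu\|_2\le B$ and $V\le n^{1/4}$.** For $S\neq\emptyset$, convexity gives $E_G\exp(\|\theta-\mu\|_2^2/(4V))\le Ee^{\xi^2/4}=\sqrt2$. Hence all these components satisfy
$$
G(\|\theta\|_2^2>n^{1/3})\le\sqrt2\exp(-n^{1/12}/8).
$$
Let $\bar f=f$ on $\{\|\theta\|_2^2\le n^{1/3}\}$ and $\bar f=|S_\theta|-3N$ elsewhere. Since $f-\bar f\le n+3N$, we have $E_Gf\le E_G\bar f+1$. By (5) and (6),
$$
\Delta_S\le E_Gf-K(G)\le1+\log\int_{S_\theta=S}e^{\bar f}\,d\nu .
$$
These components therefore contribute at most
$$
e\big[I(n^{1/3})+e^{-3N}(1+e\rho)^p\big]\le e\big[I(n^{1/3})+1\big]
$$
to $\sum_Se^{\Delta_S}$.

**The remaining components.** Put $b=2+(\Lambda-1)_++\|\mu\|_1/n$. Lemma 4(1) and $N^2V_n\le c_0^2n^3$ give $N^{2/3}V^{1/3}\le Cc_0^{2/3}nb$. Let $c_3=\min(c_1,\lambda)$. For $c_0$ small enough, (8) and (9) yield
$$
e^{|S|-K(G)}\le\pi_S\exp(c_3nb-\lambda\|\mu\|_1)\le\pi_S\exp\big(2c_1n+n(\Lambda-1)_+\big).
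$$
Now $\hat R(G)=n\min(\Lambda,1)+n(\Lambda-1)_+$ and $E_GD\le c_1n+|S|$. Lemma 4(2) thus gives $e^{\Delta_S}\le e^{R_0+3c_1n}\pi_SW_S$. By Lemma 2, these terms sum to at most one.

Combining the two parts with (13) and (14),
$$
E_QD\le\hat F(Q)-R_0+C_\delta n\varepsilon_n^2\qquad\text{for all }Q\in\mathcal Q .
$$
Since $\hat F(\hat Q)\le\hat F(Q_0)+1$, the result follows from (11). ∎

### Proof of Theorem 2

**An interpolating element of $\mathcal Q$.** We treat the two variational cases together. Let $\sigma=(\epsilon V_n/N)^{1/3}$, where the small constant $\epsilon\le1$ is chosen below and $C_0$ is chosen afterwards. Since $V_n\le An$,
$$
p\ge N\ge C_0n/\sqrt A,\qquad N\sigma=(\epsilon N^2V_n)^{1/3}\ge(\epsilon C_0^2)^{1/3}n .
$$
For large $C_0$ we thus have $\sigma\le1$, $N\sigma\ge n$ and $L\ge\max(L_0,68)$.

Work on $\mathcal A_n$, take $\mu$ from Lemma 5, and put $S=S_\mu$, $t=\sqrt{nL}$ and $\gamma=\rho\sigma/(eC_\lambda)$. Define
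$$
Q=\bigotimes_{j\in S}\mathcal N(t\mu_j,\sigma^2)\ \otimes\ \bigotimes_{j\notin S}\big[\gamma\mathcal N(0,\sigma^2)+(1-\gamma)\delta_0\big].
$$
Since $\rho\sigma\ge n/p$ and $|S|\le p/2$, the upper bound in (7) gives
$$
K(Q)\le|S|(L+\log C_\lambda)+\lambda t\|\mu\|_1-\frac{p\gamma}2\le Cn-\frac{N\sigma}{2eC_\lambda}.\tag{15}
$$
Under $Q$ we have $m_i\ge t$ and
$$
v_i\le Cn\sigma^2+2p\gamma\sigma^2\le CN\sigma^3=C\epsilon V_n .
$$
The constants in these two displays do not depend on $\epsilon$ or $C_0$. Choose $\epsilon$ so that $v_i\le V_n/4$.

**Its likelihood term is at most $n$.** In the tangent case $V_n=t$, and (2) gives $J(m_i,v_i)\le v_i/(4m_i)+\log2\le1$.

In the KL case, put $s=(\log n)/t$, so that $s^2\sigma^2x_{ij}^2\le1$. Using $1+\gamma(e^y-1)\le e^{2\gamma y}$ for $y\in[0,1]$ and $V_n=t^2/\log n$,
$$
E_Qe^{-sz_i^T\theta}\le e^{-st+s^2v_i}\le n^{-3/4}.
$$
Since $\ell(u)\le\log2+e^{-su}/s$, we obtain $E_Q\ell(z_i^T\theta)\le\log2+o(1)\le1$.

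In both cases $\hat R(Q)\le n$. For $C_0$ large enough, (15) then implies
$$
K(\hat Q)\le\hat F(\hat Q)\le\hat F(Q)+1\le-cN^{2/3}V_n^{1/3}.\tag{16}
$$

**The minimizer is diffuse.** Let $\bar v_j=\hat\gamma_j\min(\hat\sigma_j^2,1)$, computed from the parameters of $\hat Q$, and let $b_j=(C_\lambda\rho)^{2/3}\bar v_j^{1/3}$. The lower bound in (7) equals $\frac32\hat\gamma_j\log(\hat\gamma_j/b_j)\ge-b_j$. By Hölder's inequality,
$$
K(\hat Q)\ge-CN^{2/3}\Big(\sum_j\bar v_j\Big)^{1/3},
$$
so (16) forces $\sum_j\bar v_j\ge cV_n$.

A normal variable lies at least half a standard deviation from any given point with probability at least $1/2$. Under $\hat Q$, the variables $\min(\theta_j^2,1)$ are therefore independent, lie in $[0,1]$ and have means at least $\bar v_j/8$. Chebyshev's inequality gives $\hat Q(\|\theta\|_2^2\ge cV_n)\to1$.

**The posterior.** Since $\lambda|u|\le(1+\lambda^2u^2)/2$, we have the inequality of measures
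$$
\mathrm{Lap}(\lambda)\ge\beta\,\mathcal N(0,\lambda^{-2}),\qquad\beta=\sqrt{\pi/(2e)}>3/4.\tag{17}
$$
Let $k=\lfloor N/4\rfloor$, which is at least $16n$ for large $C_0$. For $S\subseteq S_0^c$ of size $k$, the matrix $Z_S$ is standard Gaussian. With probability at least $1-2e^{-n/2}$, its singular values lie within $2\sqrt n$ of $\sqrt k$ [22, Corollary 5.35]. By Markov's inequality, w.h.p. this holds for at least half of these sets.

For such a set and $\theta\sim\mathcal N(0,\lambda^{-2}I_S)$, the covariance of $Z\theta$ has eigenvalues in some interval $[a^2,9a^2]$. The density of $Z\theta$ is then at least $3^{-n}$ times that of $\mathcal N(0,a^2I_n)$. Hence $Z\theta\ge0$ coordinatewise with probability at least $6^{-n}$, and on this event $R(\theta)\le n\log2$. It follows that
$$
\int e^{-R}d\nu\ge\frac12\binom{p-s_0}{k}(\beta\rho)^k12^{-n}\ge\frac12e^k12^{-n}\ge e^{N/5}
$$
for large $C_0$. By (10), $\nu(\|\theta\|_2^2\le cN)\le2e^{N/10}$ for small $c$. Since $R\ge0$ and $N\ge n$, this proves the claim. ∎

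### Proof of Theorem 3

We use Gardner's formula [19, 20], as stated in [4, Section 2], after the substitution $x=q/(1-q)$. Let $M$ be an $n\times n$ standard Gaussian matrix, and let $\tau\ge0$ satisfy $E(\tau-\xi)_+^2<1$. Then the set of unit vectors $u$ with $\min_i(Mu)_i\ge\tau$ has uniform probability measure $\exp\{n(\mathrm{RS}(\tau)+o_P(1))\}$, where
$$
\mathrm{RS}(\tau)=\inf_{x\ge0}\Big\{E\log\Phi\big(\sqrt x\,\xi-\tau\sqrt{1+x}\big)+\frac x2-\frac12\log(1+x)\Big\}.
$$

Comparing the Gaussian measure of a centred square with that of a disc of equal area gives Pólya's inequality $4\Phi(t)\Phi(-t)\ge e^{-2t^2/\pi}$. Hence $E\log\Phi(\sqrt x\,\xi)\ge-\log2-x/\pi$. Since $(\log\Phi)'(t)\le1+|t|$, the shift by $\tau\sqrt{1+x}$ lowers this expectation by at most $3\tau(1+x)$ when $\tau\le1$. Minimizing over $x$ gives, for small $\tau$,
$$
\mathrm{RS}(\tau)\ge-\log2+\frac1\pi+\frac12\log\Big(1-\frac2\pi-6\tau\Big).
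$$

Fix a small $\tau>0$. There are at least $\binom{2n-s_0}{n}=4^ne^{-o(n)}$ sets $S\subseteq S_0^c$ of size $n$. By Markov's inequality, w.h.p. at least half of them are such that $\mathcal N(0,\lambda^{-2}I_S)$ gives mass at least $e^{n\mathrm{RS}(\tau)-o(n)}$ to
$$
\big\{\theta:\ \min_iz_i^T\theta\ge\tau\|\theta\|_2,\ \ \|\theta\|_2\ge\sqrt n/(2\lambda)\big\}.
$$
On this set $R(\theta)\le ne^{-\tau\sqrt n/(2\lambda)}\le1$. Using (17) and $\beta\rho\ge e^{-1/2}$, w.h.p.
$$
\frac1n\log\int e^{-R}d\nu\ge\log2-\frac12+\frac1\pi+\frac12\log\Big(1-\frac2\pi-6\tau\Big)-o(1).
$$
At $\tau=0$, the constant equals $0.69314\ldots-0.5+0.31830\ldots-0.50615\ldots>0.0052$. For $\tau$ small enough we therefore have $\int e^{-R}d\nu\ge e^{n/200}$ w.h.p.

By Theorem 2 and a subsequence argument, we may assume that $N\le C_0n$. Then (10) gives $\nu(\|\theta\|_2^2\le cn)\le2e^{n/400}$ for small $c$, and the theorem follows. ∎

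### Proof of Proposition 1

Work on $\mathcal A_n$, where $\psi_j''\le n/2$, and in the tangent case fix $\eta$ at its optimal value. Each factor of $\hat Q$ is optimal given the others. Thus (4) holds, $\gamma_j>0$, and $(\mu_j,\sigma_j)$ minimizes $a_j$.

Since $a_j(0,n^{-1/2})\le\log(C\sqrt n/\rho)$, we get $\gamma_j\ge c\rho/\sqrt n$. The equation $\partial_\sigma a_j=0$ and Gaussian integration by parts give $1/\sigma_j\le\lambda+n\sigma_j/2$, so $\sigma_j\ge n^{-1/2}$ for large $n$.

The events $\{\theta_j\ne0,\ |\theta_j-\theta_{0,j}|\ge1/(2\sqrt n)\}$ are therefore independent under $\hat Q$, each with probability at least $c\rho/\sqrt n$. By Chebyshev's inequality, at least $cN/\sqrt n$ of them occur with $\hat Q$-probability tending to one. ∎

## 7 Proofs of the technical results

### 7.1 The design

*Proof of Lemma 1.* Part 1 follows from Gaussian and chi-squared tail bounds and the law of large numbers. Indeed, $R_0/n$ converges to the conditional entropy $H\le\log2$ of $Y_1$ given $x_1$.

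For part 2, note that $\mathbb P(|\xi|<1/8)\le1/10$. By Hoeffding's inequality, w.h.p. every column of $X$ has at most $n/8$ entries of modulus below $1/8$. The average over $i$ of $\sum_ja_j1\{|x_{ij}|<1/8\}$ is then at most $\sum_ja_j/8$. This quantity thus exceeds $\sum_ja_j/2$ for at most $n/4$ indices, and all other indices satisfy the claim.

For part 3, let $\mathcal T=\{\omega:\|\omega\|_*\le1\}$ and $g\sim\mathcal N(0,I_p)$. For any $t\ge0$,
$$
\sup_{\omega\in\mathcal T}g^T\omega\le t\sqrt{k_n}+\big\|(|g|-t)_+\big\|_2 .
$$
Taking $t^2=2\log(p/k_n)$ bounds the expectation of the left side by $C\sqrt{k_n\log(ep/k_n)}$.

The vector $z_i$ multiplied by an independent random sign is standard Gaussian. For a bounded 1-Lipschitz function $\varphi$ with $\varphi(0)=0$, the symmetrization, contraction and bounded difference inequalities [1] therefore give, w.h.p.,
$$
\sup_{\omega\in\mathcal T}\Big|\frac1n\sum_i\varphi(z_i^T\omega)-E\varphi(z_1^T\omega)\Big|\le C\sqrt{c_2\big(2+\log(1/c_2)\big)}.
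$$
The right side can be made arbitrarily small by the choice of $c_2$.

For $\varphi(u)=\min(|u|,8)$, the expectation is at most $1$, so the empirical mean is at most $2$. This proves the first assertion of part 3.

Next take $\varphi(u)=\min(u_-,1)$ and $\|\omega\|_2=1$. Given $x_1$, each label has probability at least $\Psi(-|x_1^T\theta_0|)$. The event $\{|x_1^T\omega|\ge1/2,\ |x_1^T\theta_0|\le4r\}$ has probability at least $1/2$, so $E\varphi(z_1^T\omega)\ge\Psi(-4r)/4$. Hence $R(\mu)\ge\sum_i(z_i^T\mu)_-\ge cn\|\mu\|_*$ whenever $\|\mu\|_*=\|\mu\|_2$. In the other case $\|\mu\|_*=\|\mu\|_1/\sqrt{k_n}$. ∎

### 7.2 The likelihood

*Proof of Lemma 2.* The idea is that averaging over the irrelevant directions turns a large parameter into a probit model, which fits logistic data strictly worse than the truth.

**The probit gap.** The variables $U_i=z_i^T\theta_0/r$ are i.i.d. with density $2\phi(u)\Psi(ru)$. The projection of $z_i$ orthogonal to $\theta_0$ is standard Gaussian on that subspace and independent of $U_i$. For $a\in[-1,1]$, define
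$$
f_B(a,u)=E\exp\big(-B(au+\sqrt{1-a^2}\,\xi)_-\big),\qquad\Gamma_B(a)=E\log f_B(a,U_1).
$$
The function $\log f_B$ is continuous in $a$, and $-B(|u|+1)\le\log f_B\le0$ by Jensen's inequality. Thus $\Gamma_B$ is continuous, and the law of large numbers for $\log f_B(a,U_i)$ is uniform in $a$.

As $B\uparrow\infty$, $f_B(a,u)$ decreases to $f_\infty(a,u)=\mathbb P(au+\sqrt{1-a^2}\,\xi\ge0)$. Since $f_\infty(a,u)+f_\infty(a,-u)=1$ for $u\neq0$, the function $2\phi(u)f_\infty(a,u)$ is a probability density. It differs from $2\phi(u)\Psi(ru)$, because $f_\infty(a,\cdot)$ is a probit or step function, whereas $\log\Psi(ru)\sim ru$ as $u\to-\infty$ and $r>0$.

Recall that $H=-E\log\Psi(rU_1)$. Monotone convergence and strict positivity of the KL divergence give $\lim_B\Gamma_B(a)<-H$ for every $a$. The compact sets $\{a:\Gamma_B(a)\ge-H\}$ therefore decrease to the empty set, so one of them is empty. Fix $B\ge\max(r,1)$ and $c_1\le1/100$ with $\max_a\Gamma_B(a)\le-H-8c_1$. Then w.h.p. the vector $U=(U_i)$ satisfies
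$$
\sup_a\sum_i\log f_B(a,U_i)\le-R_0-7c_1n,\qquad\|U\|_2\le2\sqrt n,\qquad R_0\le0.7n.\tag{18}
$$

**A fixed model.** Condition on such a $U$, which determines $R_0$, and let $k=|S|$. Suppose first that $1\le k\le n$. The matrix $Z_S$ is the sum of a matrix of norm at most $\|U\|_2$ and a matrix with i.i.d. centred Gaussian rows of covariance at most the identity. Hence $\|Z_S\|_{\rm op}\le6\sqrt n$ with conditional probability at least $1-2e^{-2n}$ [22].

Take an $\epsilon$-net of the unit sphere of $\mathbb R^S$ with at most $(3/\epsilon)^k$ points, where $\epsilon=c_1/(6B)$. If $\theta\in\mathbb R^S$, $\|\theta\|_2\ge B$ and $\omega$ is a net point nearest to $\theta/\|\theta\|_2$, the operator norm bound gives
$$
R(\theta)\ge B\sum_i(z_i^T\omega)_--c_1n .
$$
The conditional expectation of $\exp(-B\sum_i(z_i^T\omega)_-)$ is $\prod_if_B(\omega^T\theta_0/r,U_i)$. Using (18), and $e^{-R}\le1$ on the exceptional event,
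$$
E[W_S\mid U]\le(3/\epsilon)^ke^{-R_0-6c_1n}+2e^{-2n}+e^{k-n}\le3(3/\epsilon)^ke^{-R_0-6c_1n}.
$$
The final bound also holds for $k=0$ and $k>n$, since then $W_S\le2e^{k-n}$.

With $C_1=6/\epsilon$ we obtain $E[\sum_S\pi_SW_S\mid U]\le6e^{-R_0-6c_1n}$. Markov's inequality completes the proof. ∎

*Proof of Lemma 3.* Let $\|\theta\|_2\le B+1$. With probability bounded below, $|x_1^T(\theta-\theta_0)|\ge\|\theta-\theta_0\|_2/2$ while $|x_1^T\theta|$ and $|x_1^T\theta_0|$ are at most $4(B+1)$. The Hellinger affinity of one observation is therefore at most
$$
1-\tfrac12E\big(\Psi(x_1^T\theta)-\Psi(x_1^T\theta_0)\big)^2\le1-c\|\theta-\theta_0\|_2^2 .
$$
Put $\alpha=1-\delta/(A+1)\in(1/2,1)$. Hölder's inequality between the exponents $1/2$ and $1$ gives
$$
Ee^{\alpha(R_0-R(\theta))}\le e^{-2c(1-\alpha)n\|\theta-\theta_0\|_2^2}\le e^{-3\kappa n\|\theta-\theta_0\|_2^2}
$$
for a suitable $\kappa\le c_1$. Thus $g(\theta)=R_0-R(\theta)+2\kappa n\|\theta-\theta_0\|_2^2$ satisfies $Ee^{\alpha g(\theta)}\le e^{-\kappa n\|\theta-\theta_0\|_2^2}$.

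Let $\Xi_S=\sup\{g(\theta):\theta\in\mathbb R^S,\ \|\theta\|_2\le B\}$ and $k=|S|$. We claim that
$$
E[e^{\alpha\Xi_S}1_{\mathcal A_n}]\le C_\delta^k.\tag{19}
$$
For $k=0$ this was just shown. For $k>n$ it follows from $\Xi_S\le Cn$ on $\mathcal A_n$.

For $1\le k\le n$, let $u$ be uniform on $[-n^{-1/2},n^{-1/2}]^S$, so that $\|u\|_2\le1$. On $\mathcal A_n$, (5) gives $E_uR(\theta+u)\le R(\theta)+k$, and hence $g(\theta)\le E_ug(\theta+u)+k$. By Jensen's inequality,
$$
e^{\alpha\Xi_S}\le e^k(\sqrt n/2)^k\int_{\theta\in\mathbb R^S,\ \|\theta\|_2\le B+1}e^{\alpha g(\theta)}\,d\theta .
$$
The integral has expectation at most $(\pi/(\kappa n))^{k/2}$, which proves (19).

The integral $\mathcal I$ in the lemma is at most $\sum_S(e\rho\lambda/2)^{|S|}(\pi/(\kappa n))^{|S|/2}e^{\Xi_S}$. Subadditivity of $x\mapsto x^\alpha$ and (19) give
$$
E[\mathcal I^\alpha1_{\mathcal A_n}]\le\sum_S\big(C_\delta(\rho/\sqrt n)^\alpha\big)^{|S|}\le\exp\big(C_\delta\,p(\rho/\sqrt n)^\alpha\big)\le\exp\big(C_\delta Nn^{-1/2+\delta}\big),
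$$
where we used $\sqrt n/\rho\le n^{A+1}$. By Markov's inequality, w.h.p. $\alpha\log\mathcal I\le C_\delta Nn^{-1/2+\delta}+\log n$. Since $s_0\ge1$, the lemma follows. ∎

### 7.3 The variance of a component

*Proof of Lemma 4.* We may assume $S\ne\emptyset$. Put $M=\|\mu\|_*$ and $b=1+\Lambda+\|\mu\|_1/n$. By (5), $R(\mu)\le n\Lambda$, so Lemma 1 gives $M\le Cb\sqrt{nL}$. It also provides at least $n/2$ indices $i$ with
$$
|m_i|\le8M,\qquad v_i\ge V/128.\tag{20}
$$
For $v>0$,
$$
E\ell(m+\sqrt v\,\xi)\ge\sqrt v\;\mathbb P\big(\xi\ge1+|m|/\sqrt v\big)\ge c\sqrt v\,e^{-m^2/v}.
$$
Summing over the indices in (20) and using (5), we find for both objectives that
$$
\Lambda\ge c\sqrt V\exp(-CM^2/V).\tag{21}
$$

For the KL objective, there are two cases. If $CM^2/V\ge\frac14\log n$ in (21), then $V\le Cb^2nL/\log n$. Otherwise (21) gives $V\le C\Lambda^2\sqrt n$, which implies the same bound.

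For the tangent objective, (2) gives $\sqrt{m^2+v}\le2J+|m|$, and so $v\le4J^2+4J|m|$. Some index in (20) has $J(m_i,v_i)\le2\Lambda$. Hence $V\le C(\Lambda^2+\Lambda M)\le Cb^2\sqrt{nL}$. This proves part 1.

If $\Lambda\ge1$ or $|S|\ge n$, part 2 follows from $W_S\ge e^{|S|-n}$. If $\Lambda<1$ and $\|\mu\|_2>B$, it follows from $n\Lambda\ge R(\mu)$. In the remaining case, $\Lambda<1$, $|S|<n$, $\|\mu\|_2\le B$ and $V>n^{1/4}$. Then $M\le B\sqrt{n/k_n}\le C\sqrt L$, so (21) gives $\Lambda\ge cn^{1/8}$, which is impossible for large $n$. ∎

### 7.4 A sparse separating vector

*Proof of Lemma 5.* We adapt the construction of [10] by adding a variable selection step to each stage.

The columns $Z_{\cdot j}$ with $j\notin S_0$ are i.i.d. $\mathcal N(0,I_n)$. Let $t_*$ be the least integer with $2^{t_*}\ge2\sqrt{\log n}$, so that $4^{t_*}\le16\log n$. For $t=0,\dots,t_*$, fix disjoint blocks $I_t\subseteq S_0^c$ of size $\lfloor4^{-t}p/2\rfloor$, and put $d_t=\lceil25\cdot4^{-t}n/L\rceil$. Note that $d_t\ge cn/\log^2n$.

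Starting from $\mu^{(0)}=0$, we construct vectors $\mu^{(t)}$ depending only on the blocks before $I_t$. We maintain the bound
$$
\|y_t\|_2\le4\cdot8^{-t}\sqrt n\qquad\text{for the deficits}\qquad y_t=\big((1+2^{1-t})\mathbf 1-Z\mu^{(t)}\big)_+.\tag{22}
$$
This holds at $t=0$, where $y_0=3\cdot\mathbf 1$.

**Selecting columns.** At stage $t$, write $y_t=\|y_t\|_2u$ for a unit vector $u$ with nonnegative entries. Given the past, the variables $u^TZ_{\cdot j}$, $j\in I_t$, are i.i.d. standard normal. For $L_0$ large, the expected number of them exceeding $\sqrt L$ is at least
$$
|I_t|\,e^{-3L/4}\ge4^{-t}n\,e^{L/4}/(4e)\ge2d_t .
$$
By Chernoff's bound, at least $d_t$ do so with probability at least $1-e^{-d_t/4}$. Let $E_t$ consist of the first $d_t$ such indices.

The selection is independent of the components of the columns orthogonal to $u$. We may therefore write
$$
d_t^{-1/2}\sum_{j\in E_t}Z_{\cdot j}=(\zeta-u^Tg)u+g,\qquad\zeta\ge\sqrt{d_tL}\ge5\cdot2^{-t}\sqrt n,
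$$
where $g\sim\mathcal N(0,I_n)$ given the past, its component $u^Tg$ being an auxiliary independent normal variable. With probability $1-O(1/n)$,
$$
u^Tg\le2^{-t}\sqrt n,\qquad\sum_ig_i^4\le4n,\qquad\max_i(-g_i)\le2\sqrt{\log n}.
$$

**Updating.** Set $\mu^{(t+1)}=\mu^{(t)}+4^{-t}d_t^{-1/2}\mathbf 1_{E_t}$. By (22), $4^{-t}(\zeta-u^Tg)\ge\|y_t\|_2$. Hence, coordinatewise,
$$
Z\mu^{(t+1)}\ge Z\mu^{(t)}+y_t+4^{-t}g\ge(1+2^{1-t})\mathbf 1+4^{-t}g .
$$
Using $(x-a)_+\le x^2/(4a)$ for $a>0$,
$$
y_{t+1,i}\le4^{-t}(-g_i-2^t)_+\le8^{-t}g_i^2/4 .
$$
The second bound gives (22) at stage $t+1$. At $t=t_*$, the first bound gives $y_{t_*+1}=0$. The total failure probability is $O((t_*+1)/n)$.

Thus w.h.p. $\mu=\mu^{(t_*+1)}$ satisfies $Z\mu\ge\mathbf 1$, together with
$$
|S_\mu|=\sum_td_t\le34n/L,\qquad\|\mu\|_1=\sum_t4^{-t}\sqrt{d_t}\le C\sqrt{n/L}.
$$

Finally, take $L_0\ge34$ and $k=\lfloor34n/L\rfloor\le n$. There are at most $(ep/k)^k\le e^{Cn}$ sets of size $k$, and $\mathbb P(\chi_k^2>x)\le2^{k/2}e^{-x/4}$. A union bound over these sets and over $i$ shows that w.h.p. $\sum_{j\in S}x_{ij}^2\le Cn$ for all $i$ and all $|S|\le k$. ∎
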